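\documentclass[amsmath,amssymb,aps,pre,notitlepage]{revtex4-1}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title{Identifiability of the Setpoints of a Faultless Jump Control from Its Timing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A bounded scalar system drifts downward, is pushed upward by Poisson jumps with exponential marks, and is kept above a floor by a memoryless control with random antecedent and posterior setpoints. We ask whether the times at which the control acts reveal the two setpoint distributions. Without the external jumps they do not. With them, at any positive rate, we prove that the law of one interval between controls determines both distributions, and that the law of two consecutive intervals determines their coupling. We assume that the drift and forcing are known, and that the control acts within a known bottom zone and obeys a doubling condition at its floor. The posterior setpoints must stay below the top of the range, or above that zone, by a known margin exceeding twice the width of the zone in drift time. With no margin, infinitely many controls can produce the same Poisson sequence of events. The results are applied to irrigation calendars.
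\end{abstract}

\maketitle

\section{Introduction}

Controls that reset a system often leave only a list of dates. An irrigation record, for instance, may say when a field was watered without saying how dry it was or how wet it became. In stochastic models of irrigation \cite{vico}, these two levels govern water use and plant stress. Bartlett, Porporato and Rondoni \cite{bpr} allowed both to be random, and obtained the steady state from their probability density functions (PDFs), called antecedent and posterior. Can the two PDFs be recovered from the dates? This seems to ask too much, since there are two unknown distributions and one distribution of intervals. Without rain, an interval is just the drying time from one setpoint to the other, and noise at one end can imitate noise at the other.

Work on inverse first passage problems typically treats one end at a time. A starting distribution is sought for a known barrier \cite{jackson,abundo}. Alternatively, the starting point is fixed, and one recovers a state-dependent adjustment rate \cite{alvarez} or, using covariates, a random threshold \cite{abbring}. The closest result with two unknown functions that we know of is due to Feizmohammadi \cite[Theorem 1.2]{fei}. For a convection--diffusion equation on $[0,1]$, the flux at $1$ determines both a nonzero initial datum supported in $[0,\varepsilon]$ and a drift unknown on $[0,(1-\varepsilon)/2)$. Waves observed at both endpoints are treated in Ref.~\cite{feikian}. These works build on self-adjoint inverse spectral theory with partial data \cite{hl,gs}, and their detector is known and responds to every eigenmode. In our problem the unknown control is also the detector. Its rate may be singular, and the generator is not self-adjoint.

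Here we show that rain resolves the ambiguity, provided that the posterior setpoints leave a sufficient margin free (Theorem~\ref{thm}). One of our two alternative margin conditions is the inequality of Ref.~\cite{fei}, so that the unknown detector requires no extra margin. No genericity is assumed, and the setpoint distributions may have atoms and, under that condition, overlap. In place of eigenvalue counting, the proof uses an analog of the rational root theorem for the return time from large storms.

We then apply the result to the soil moisture model of Ref.~\cite{bpr}, and show by examples that neither the rain nor the margin can be dropped. Proofs of the lemmas are collected in the appendices.

\section{Theory}

\subsection{Drift, Forcing and Control}

Following Ref.~\cite{bpr}, the state $\chi\in[\chi_a,1]$ has drift $m(\chi)$ and is forced by storms at rate $\lambda(\chi)$. A storm adds to $\eta(\chi)=\int d\chi/b(\chi)$ an exponential mark with parameter $\gamma$, and any excess over saturation, $\chi=1$, is lost. We take $-m$, $b$ and $\lambda$ to be continuous and strictly positive. These functions and $\gamma$ are known, but the individual storms are not observed.

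We measure the state by its drying time,
\begin{equation}
x=\int_{\chi_a}^{\chi}\frac{du}{|m(u)|}\in[0,\ell].
\label{eq:x}
\end{equation}
Then $x$ decreases at unit speed, and a storm at $x$ carries the state above $y\in[x,\ell)$ with probability $\exp(-\int_x^y g)$, where $g=\gamma|m|/b$.

The control, which we call irrigation, acts only in a \emph{trigger zone} $[0,c)$. It is described by a probability measure $\omega$ on $[0,c)$, for which we write
\[
S(x)=\omega([0,x)),\qquad x_0=\min\operatorname{supp}\omega .
\]
After any jump to a state $y>x_0$, a new level is drawn from $\omega$ conditioned on $[0,y)$. Irrigation occurs if that level is reached before the next storm. The control is thus memoryless, and it is faultless in the sense of Ref.~\cite{bpr}: the state never falls below the floor $x_0$. A point mass $\omega$ gives a deterministic trigger. A state-dependent Poisson rate $\check\lambda$, with integral diverging at the floor, corresponds to $S(x)=\exp(-\int_x^c\check\lambda)$. Throughout, we assume the doubling condition
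\begin{equation}
S(x_0+2t)\le K\,S(x_0+t)\qquad(t>0)
\label{eq:doubling}
\end{equation}
for some $K$. It holds if $\omega$ has an atom at $x_0$, and also if $\check\lambda(x)\le C/(x-x_0)$.

Irrigation at $x$ moves the state to a point of $(x_0,\ell]$ with law $Q(x,\cdot)$. Let $\nu$ be the law of the state just after an irrigation, and let $T$ and $T'$ be the next two intervals between irrigations. Let $X^-$ be the state at which the first of them ends. In steady state, $\nu$ and the law of $X^-$ are the posterior and antecedent distributions of Ref.~\cite{bpr}. The proofs do not require stationarity.

\subsection{Characterization by the Intervals between Controls}

We suppose that the posterior setpoints lie in a known interval $I$ of one of two kinds:
\begin{equation}
\text{(a)}\quad I=[0,r],\quad c\le r<\ell-2c;
\qquad\qquad
\text{(b)}\quad I=[r,\ell],\quad 3c<r\le\ell .
\label{eq:margin}
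\end{equation}
In each case a margin longer than $2c$ is left free. It lies below saturation in (a), and just above the trigger zone in (b).

\begin{theorem}\label{thm}
Fix the drift and forcing, the zone $[0,c)$, and an interval $I$ as in (\ref{eq:margin}). Consider two controls satisfying (\ref{eq:doubling}), possibly with different floors, whose posterior laws $\nu_1,\nu_2$ are carried by $I$.
\begin{enumerate}
\item[(i)] If $\Pr(T\le t)$ is the same for both controls for $0\le t\le2\ell$, then $\omega_1=\omega_2$ and $\nu_1=\nu_2$. In particular, the antecedent laws also agree.
\item[(ii)] If, in addition, all the laws $Q_i(x,\cdot)$ are carried by $I$ and the joint laws of $(T,T')$ agree, then $Q_1(x,\cdot)=Q_2(x,\cdot)$ for $\omega_1$-almost every $x$.
\end{enumerate}
\end{theorem}

\subsection{General Solution for the Interval Distribution}

For bounded measurable $h$ and $s>0$, let $f^h(x)=\mathbb E_x[e^{-sT}h(X^-)]$. Let $\bar f^h(x)$ be its average over the state reached by a storm at $x$. The superscript is omitted when $h=1$. Conditioning on the first jump gives, for $x_0<y\le\ell$,
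\begin{equation}
S(y)f^h(y)=\int_{[x_0,y)}e^{-\int_x^y(s+\lambda)}
\left[h(x)\,\omega(dx)+\lambda(x)S(x)\bar f^h(x)\,dx\right],
\qquad (\bar f^h)'=g(\bar f^h-f^h).
\label{eq:back}
\end{equation}
Saturation imposes $\bar f^h(\ell)=f^h(\ell)$.

Since $S(x)/S(y)\le1$, Eq.~(\ref{eq:back}) is a Volterra system with bounded kernel. For each complex $s$ and each value of $\bar f^h(x_0)$, it has a unique bounded solution. Let $(\phi,\bar\phi)$ be the solution with $h=0$ and $\bar\phi(x_0)=1$, and let $(\psi,\bar\psi)$ be the one with source $h$ and $\bar\psi(x_0)=0$. Both are entire in $s$. Put
\[
w^h=\psi(c)\bar\phi(c)-\phi(c)\bar\psi(c).
\]

On $[c,\ell]$ the control is inactive, so $(f^h,\bar f^h)$ is a multiple of $e^{s(\ell-x)}(U_x,V_x)$, where
\begin{equation}
\partial_xU_x=\lambda(V_x-U_x),\qquad
\partial_xV_x=sV_x+g(V_x-U_x),\qquad U_\ell=V_\ell=1 .
\label{eq:UV}
\end{equation}
The functions $U=U_c$ and $V=V_c$ do not depend on the control. Their ratio $V/U$ is the Laplace transform of the time needed to return to $c$ after a storm has crossed it.

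Define two linear forms in indeterminates $u,v$:
\begin{equation}
B(u,v)=u\bar\phi(c)-v\phi(c),\qquad
N^h_x(u,v)=\psi(x)B(u,v)-\phi(x)\left[u\bar\psi(c)-v\psi(c)\right].
\end{equation}
Writing $f^h=\psi+\bar f^h(x_0)\phi$ and imposing $U\bar f^h(c)=Vf^h(c)$ yields the solution
\begin{equation}
B(U,V)\,f^h(x)=N^h_x(U,V).
\label{eq:solution}
\end{equation}
We will use two evaluations of the numerator:
\begin{align}
N^h_x\big(\phi(c),\bar\phi(c)\big)&=w^h\phi(x), \label{eq:pole}\\
N^h_x(U,V)&=w^he^{-s(x-c)}U_x\qquad(x\ge c). \label{eq:above}
\end{align}
The first holds because $B(\phi(c),\bar\phi(c))=0$. The second follows from $N_c^h(u,v)=uw^h$ and $Uf^h(x)=e^{-s(x-c)}U_xf^h(c)$.

Put $\kappa=\max(0,-\operatorname{Re}s)$, and let $\E_a$ be the space of entire functions bounded by a multiple of $e^{a\kappa}$. It contains the Laplace transforms of finite measures on $[0,a]$, and $\E_a\E_{a'}\subset\E_{a+a'}$.

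\begin{lemma}\label{lem:growth}
The function $w^h$ and the coefficients of $B$ belong to $\E_c$. The coefficients of $N^h_x$ belong to $\E_{\max(x,c)}$, and $U_x,V_x\in\E_{\ell-x}$, with constants uniform in $x$. For all sufficiently large real $s$, the quantities $w$, $\phi(x)$, $\bar\phi(x)$ $(x>x_0)$ and $U_x$ $(x\ge c)$ are positive.
\end{lemma}

\subsection{Separation of the Two Setpoints}

The main step is that the return time from above $c$ satisfies no algebraic relation whose coefficients involve only delays shorter than $\ell-c$.

\begin{lemma}\label{lem:free}
Let $q(u,v)$ be a homogeneous polynomial with coefficients in $\E_a$, where $a<\ell-c$. If $q(U,V)\equiv0$, then all its coefficients vanish.
\end{lemma}

Thus two controls that agree for the actual return time must agree for every formal value of $V/U$. We will choose the value at which $B$ vanishes, which involves the trigger alone. Two further lemmas recover the unknowns once they have been separated.

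\begin{lemma}\label{lem:trigger}
The ratio $\phi(c)/\bar\phi(c)$, as a function of $s$, determines $\omega$.
\end{lemma}

\begin{lemma}\label{lem:complete}
Let $\sigma$ be a finite signed measure on $(x_0,\ell]$.
(i) If $\int\phi\,d\sigma\equiv0$, then $\sigma=0$.
(ii) If $\sigma$ is carried by $[c,\ell]$ and $\int e^{-s(x-c)}U_x\,\sigma(dx)\equiv0$, then $\sigma=0$.
(iii) If $w^h\equiv0$, then $h=0$ $\omega$-almost everywhere.
\end{lemma}

We also use the following consequence of the Phragm\'en--Lindel\"of theorem \cite{levin}, applied in each quadrant:
\begin{quote}
(PL) An entire function of exponential type that is bounded on the real and imaginary axes is constant.
\end{quote}

\noindent\emph{Proof of Theorem~\ref{thm}.}
Subscripts $1,2$ now label the controls. Let $F_i(s)=\mathbb E e^{-sT}$, and let $N_i$ be the integral against $\nu_i$ of the form $N_x$ of control $i$. By (\ref{eq:solution}),
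\[
D:=(N_1B_2-N_2B_1)(U,V)=B_1(U,V)B_2(U,V)(F_1-F_2)\qquad(s>0).
\]
Lemma~\ref{lem:growth} and Eq.~(\ref{eq:above}) put $N_i(U,V)$ and $B_i(U,V)$ in $\E_\ell$. Hence $e^{2\ell s}D$ is bounded on the imaginary and negative real axes. It tends to zero as $s\to+\infty$, because the laws of $T$ agree on $[0,2\ell]$. By (PL), $D\equiv0$. Since $B_i(U,V)\not\equiv0$ by (\ref{eq:solution}) and (\ref{eq:above}), also $F_1=F_2$.

In case (a), the quadratic form $N_1B_2-N_2B_1$ has coefficients in $\E_{r+c}$, and $r+c<\ell-c$. By Lemma~\ref{lem:free} it is the zero form. Evaluating it at $(\phi_1(c),\bar\phi_1(c))$ and using (\ref{eq:pole}) gives
\[
w_1\left(\int\phi_1\,d\nu_1\right)
\left[\phi_1(c)\bar\phi_2(c)-\bar\phi_1(c)\phi_2(c)\right]\equiv0 .
\]
The first two factors are positive for large $s$, so the bracket vanishes.

In case (b), Eq.~(\ref{eq:above}) gives $N_i(U,V)=e^{-s(r-c)}n_i$, where $n_i\in\E_{c+\ell-r}$ is positive for large $s$. The linear form $n_1B_2-n_2B_1$ vanishes at $(U,V)$. Its coefficients are in $\E_{2c+\ell-r}$, and $2c+\ell-r<\ell-c$. It is therefore the zero form, and the same evaluation shows that the same bracket vanishes. In both cases, Lemma~\ref{lem:trigger} gives $\omega_1=\omega_2=:\omega$.

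For this $\omega$ and any finite signed measure $\sigma$ on $I\cap(x_0,\ell]$, we claim that
\begin{equation}
\int f^h\,d\sigma=0\ \text{ for all }s>0
\quad\Longrightarrow\quad
\sigma=0\ \text{ or }\ h=0\ \ \omega\text{-a.e.}
\label{eq:product}
\end{equation}
In case (a), Lemma~\ref{lem:free} shows that $\int N^h_x\,\sigma(dx)$ is the zero form, so $w^h\int\phi\,d\sigma\equiv0$ by (\ref{eq:pole}). In case (b), Eq.~(\ref{eq:above}) gives $w^h\int e^{-s(x-c)}U_x\,\sigma(dx)\equiv0$. One of the two entire factors must vanish, and Lemma~\ref{lem:complete} proves the claim. Taking $h=1$ and $\sigma=\nu_1-\nu_2$ proves (i).

For (ii), fix a rational $s'>0$ and set $h(x)=\int f(y;s')\,(Q_1-Q_2)(x,dy)$. By the Markov property, $\int f^h\,d\nu_1$ is the difference between the two values of $\mathbb Ee^{-sT-s'T'}$, which is zero. Thus $h=0$ almost everywhere by (\ref{eq:product}). Outside a single $\omega$-null set this holds for all rational $s'$, and by continuity for all $s'>0$. Applying (\ref{eq:product}) with source $1$ and $\sigma=(Q_1-Q_2)(x,\cdot)$ finishes the proof. \hfill$\square$

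\section{Application: Irrigation Calendars}

\subsection{Soil Moisture and Plant Water Stress}

In steady state, the soil moisture PDF is the mean time spent at each level during one interval, divided by $\mathbb ET$. It therefore depends only on $\omega$ and $\nu$. The same is true of the mean applied water, which is the difference between the posterior and antecedent means of $\eta$. Under the assumptions of Theorem~\ref{thm}(i), the interval law consequently determines the seasonal irrigation volume and the effective plant stress of Ref.~\cite{bpr}.

To see what the margins mean, take the evapotranspiration law of Ref.~\cite{bpr}, $|m|=(E_0/w_0)\chi(1+k)/(\chi+k)$, with $E_0=4$ mm/d, $w_0=450$ mm, $k=0.5$ and $\chi_a=0.35$. Equation (\ref{eq:x}) becomes
\[
x=75\left[\chi-0.35+\tfrac12\ln(\chi/0.35)\right]\ \text{d},\qquad \ell\approx88.1\ \text{d}.
\]
If irrigation always starts below $\chi=0.40$, then $c\approx8.8$ d. Case (a) then covers all refill distributions supported below $\chi=0.84$. Case (b) covers all those supported above $\chi=0.52$, including refills to saturation.

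\subsection{Deterministic and Stochastic Control}

A deterministic control satisfies (\ref{eq:doubling}). Within either class of Theorem~\ref{thm}, therefore, no stochastic control can reproduce its interval law.

A faultless stochastic control is specified in Ref.~\cite{bpr} by its antecedent and posterior PDFs $p_-$ and $p_+$, through $\check\lambda=\langle\check\lambda\rangle p_-/p$, where $p$ is the steady state PDF. In the variable $x$, the downward current $p$ equals the storm current plus $\langle\check\lambda\rangle(P_--P_+)$, where $P_\pm$ are the distribution functions. Suppose that $p_-$ is bounded, and that $p_\pm$ are right continuous at the floor with $p_->p_+$ there. Then, near the floor,
\[
\check\lambda\le\frac{p_-}{P_--P_+}=O\!\left(\frac1{x-x_0}\right).
\]
Away from the floor the storm current is bounded below, so $\check\lambda$ is bounded. Hence (\ref{eq:doubling}) holds. This includes the truncated exponential and normal PDFs used in Fig.~1 of Ref.~\cite{bpr}, whose supports overlap.

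\subsection{Indistinguishable Controls}

The rain is essential. Set $\lambda=0$, and compare two controls. The first has a trigger uniform on $[0,c)$ and refills exactly to $c$. The second triggers exactly at $0$ and refills uniformly on $(0,c]$. Both produce independent intervals uniform on $(0,c]$. Their steady state PDFs are nevertheless $2x/c^2$ and $2(c-x)/c^2$, so the second field spends three times as long in the drier half of the zone. If $\ell>3c$, any positive storm rate makes their interval laws differ, by Theorem~\ref{thm}.

Some restriction on the posterior is also essential, however narrow the trigger zone may be (see Appendix~\ref{app:poisson}).

\begin{proposition}\label{prop}
For any drift and forcing as in Sec.~II and any $c\in(0,\ell)$, there are infinitely many controls with trigger zone $[0,c)$, satisfying (\ref{eq:doubling}), whose irrigation times form a homogeneous Poisson process of one common rate. Their trigger laws are pairwise different, and so are their posterior PDFs, which are positive on $(0,\ell]$.
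\end{proposition}

\section{Conclusions}

For a memoryless, faultless control satisfying the doubling and margin conditions, the timing of the interventions determines both setpoint distributions and their coupling. The unobserved forcing makes this possible. Storms lift the system out of the trigger zone, and it returns after a delay whose law is known and cannot be imitated by the setpoints.

This is a uniqueness result for exact distributions, and we have given no stability estimate. None can be uniform as the rain vanishes, since the two interval laws of the first example above then converge to each other. We have shown that the margin cannot be omitted, but we do not know whether the factor two is optimal. Controls that sometimes fail, and nonexponential marks, are not covered.

\appendix

\section{Growth Estimates}

We prove Lemma~\ref{lem:growth}. Constants $C$ are independent of $s$ and of the spatial variables. Restarting (\ref{eq:back}) at $x$, and applying Gronwall's inequality to $e^{-\kappa y}|\mathbf f(y)|$, shows that any solution pair $\mathbf f$ with source $h$ satisfies
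\begin{equation}
|\mathbf f(y)|\le Ce^{\kappa(y-x)}\left(|\mathbf f(x)|+\sup|h|\right),\qquad y\ge x.
\label{eq:gronwall}
\end{equation}
The same estimate from $x_0$ shows that $\boldsymbol\phi=(\phi,\bar\phi)^{\mathsf T}$ and $\boldsymbol\psi=(\psi,\bar\psi)^{\mathsf T}$, evaluated at $y$, have components in $\E_y$. For $W=\psi\bar\phi-\phi\bar\psi$, the product rule gives $d(SW)=-(s+\lambda-g)SW\,dx+\bar\phi h\,d\omega$. Therefore
\begin{equation}
S(y)W(y)=\int_{[x_0,y)}e^{-\int_x^y(s+\lambda-g)}\,\bar\phi(x)h(x)\,\omega(dx),
\label{eq:wronskian}
\end{equation}
so $|W(y)|\le Ce^{\kappa y}$. In particular $w^h=W(c)\in\E_c$.

Up to sign, the coefficients of $N^h_x$ are entries of $M(x,c)$, where
\[
M(x,y)=\boldsymbol\phi(y)\boldsymbol\psi(x)^{\mathsf T}-\boldsymbol\psi(y)\boldsymbol\phi(x)^{\mathsf T}=-M(y,x)^{\mathsf T}.
\]
The entries of $M(x,x)$ are $0$ and $\pm W(x)$. As functions of $y$, the columns of $M(x,y)$ solve (\ref{eq:back}) with sources $-\phi(x)h$ and $-\bar\phi(x)h$. Thus (\ref{eq:gronwall}) gives $|M(x,y)|\le Ce^{\kappa(y-x)}e^{\kappa x}$ for $y\ge x$. By antisymmetry, $|M(x,y)|\le Ce^{\kappa\max(x,y)}$ in general.

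Next, write $\mathcal L_a$ for any function $\int_0^a\varrho(t)e^{-st}dt$ whose kernel $\varrho$ is bounded uniformly in the spatial parameter. We have the integral equations
\begin{align*}
U_x&=e^{\int_x^\ell\lambda}-\int_x^\ell e^{\int_x^y\lambda}\lambda(y)V_y\,dy,\\
V_x&=e^{-\int_x^\ell(s+g)}+\int_x^\ell e^{-\int_x^y(s+g)}g(y)U_y\,dy,\\
\bar\phi(x)&=e^{\int_{x_0}^xg}-\int_{x_0}^xe^{\int_y^xg}g(y)\phi(y)\,dy,
\end{align*}
with $\phi$ given by (\ref{eq:back}). Inserting the leading terms into the integrals produces terms of type $\mathcal L$. Multiplication by $e^{-s|y-x|}$ only translates a kernel, so the kernel of the $n$th iterate is bounded by $C^n/(n-1)!$. Summing the iterates gives
\begin{equation}
U_x=e^{\int_x^\ell\lambda}+\mathcal L_{\ell-x},\qquad
V_x=e^{-\int_x^\ell(s+g)}+\mathcal L_{\ell-x},\qquad
\bar\phi(x)=e^{\int_{x_0}^xg}+\mathcal L_x .
\label{eq:kernels}
\end{equation}
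Hence $U_x,V_x\in\E_{\ell-x}$. As $s\to+\infty$ the $\mathcal L$ terms are uniformly $O(1/s)$, so $U_x$ and $\bar\phi$ become positive. Positivity of $\phi$ follows from (\ref{eq:back}) and $\lambda>0$, and that of $w$ from (\ref{eq:wronskian}).

\section{Absence of Algebraic Relations}

We prove Lemma~\ref{lem:free}. Let $L=\ell-c$, and let $\mathcal A$ be the ring of entire functions of exponential type bounded on the imaginary axis. Let $(\tilde U,\tilde V)$ be the value at $c$ of the solution of (\ref{eq:UV}) with terminal value $(0,1)$. Its components lie in $\mathcal A$ by Gronwall's inequality. Liouville's formula gives
\[
U\tilde V-V\tilde U=e^{-\int_c^\ell(s+g-\lambda)},
\]
which is invertible in $\mathcal A$. With $Z=U+V$, the left side equals $Z\tilde V-V(\tilde U+\tilde V)$. So $V$ is invertible modulo $Z$ in $\mathcal A$. Moreover, by (\ref{eq:kernels}),
\begin{equation}
Z(s)\to e^{\int_c^\ell\lambda}\quad(s\to+\infty),\qquad
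e^{sL}Z(s)\to e^{-\int_c^\ell g}\quad(s\to-\infty).
\label{eq:Z}
\end{equation}

Suppose $q\ne0$, and write $q=\sum_{j=0}^nq_j(u+v)^jv^{n-j}$ with $q_j\in\E_a$. After cancelling a power of $u+v$, we may assume $q_0\not\equiv0$. The relation $q(U,V)=0$ shows that $Z$ divides $q_0V^n$ in $\mathcal A$. Hence $q_0=ZH$ with $H\in\mathcal A$. By (\ref{eq:Z}), $H$ is bounded as $s\to+\infty$ and is $O(e^{-(L-a)|s|})$ as $s\to-\infty$. Then (PL) gives $H\equiv0$, a contradiction.

\section{Recovery of the Trigger}

We prove Lemma~\ref{lem:trigger} by layer stripping, a method familiar from inverse scattering \cite{blk}. Let $\tau$ be the first time that the state exceeds $c$. On $(x_0,c]$, the function $\mathbb E_x[e^{-s\tau};\tau<T]$ solves (\ref{eq:back}) with $h=0$, and its storm average at $c$ is $1$. Thus
\[
\phi(c)/\bar\phi(c)=\mathbb E_c[e^{-s\tau};\tau<T].
\]
Start the process at $c$ and stop it at $\min(T,\tau)$. Let $J(x,t)\le\max\lambda$ be the mean rate at time $t$ of storms crossing the level $x$. The ratio above is the Laplace transform of $J(c,\cdot)$.

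Storms land in $dy$ at rate $g(y)J(y,t)\,dy$. A storm is either the first one, or follows a dry spell from the landing point of the previous one. Hence, for $0<t<c-x_0$ and $c-t\le x\le c$,
\begin{equation}
J(x,t)=A(c-t,x,c)S(c-t)+\int_{c-t}^x\!du\int_u^c\!dy\,A(u,x,y)\frac{S(u)}{S(y)}g(y)J(y,t-y+u),
\label{eq:layer}
\end{equation}
where $A(u,x,y)=\lambda(u)\exp(-\int_u^y\lambda-\int_u^xg)$ is bounded above and away from zero.

Take two controls with the same ratio, and let $a$ be the higher of their floors. Fix $t_1<c-a$, so that $S_1$ and $S_2$ are bounded away from zero on $[c-t_1,c]$. For $t\le t_1$ put
\[
\delta(t)=|S_1-S_2|(c-t),\qquad \Delta(t)=\sup_{c-t\le x\le c}|J_1-J_2|(x,t).
\]
The double integrals in (\ref{eq:layer}) differ by at most $C\int_0^t(\delta+\Delta)$. At $x=c$ the left sides agree for almost every $t$, so $\delta(t)$ obeys a bound of this form. Equation (\ref{eq:layer}) then gives such a bound for $\Delta(t)$. By Gronwall's inequality and left continuity, $S_1=S_2$ on $(a,c]$. If the floors coincide, we are done.

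Otherwise, say that control 2 has the lower floor. Then $\omega_1$ is the image of $\omega_2$ under $x\mapsto\max(x,a)$, and the processes can be coupled to coincide until control 1 acts. Whenever process 1 crosses $c$ before irrigation, so does process 2, at the same time. With positive probability, however, process 2 first dries below $a$ and is then lifted above $c$. Its ratio is therefore strictly larger, a contradiction.

\section{Recovery of the Posterior and the Coupling}

We prove Lemma~\ref{lem:complete}, beginning with (ii) and (iii). By (\ref{eq:kernels}) and (\ref{eq:wronskian}), both hypotheses have the form
\[
\int e^{-st}\left[a(t)+\int_0^\infty\varrho(t,u)e^{-su}du\right]\rho(dt)\equiv0 .
\]
Here $a$ is bounded away from zero, and $\varrho$ is bounded with bounded support. The measure $\rho$ is $\sigma$ in the variable $t=x-c$, or $h\omega$ in the variable $t=c-x$. Uniqueness of Laplace transforms gives
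\[
a(t)\rho(dt)=-\Big[\int_{[0,t]}\varrho(t',t-t')\rho(dt')\Big]dt .
\]
Thus $|\rho|([0,t])\le C\int_0^t|\rho|([0,t'])\,dt'$, and $\rho=0$.

For (i), translate so that $x_0=0$. Let $(p,J)$ be the bounded solution of the adjoint Volterra system
\begin{equation}
p(x)=\int_{(x,\ell]}\frac{S(x)}{S(y)}e^{-\int_x^y(s+\lambda)}\rho(dy),\qquad
\rho=\sigma+gJ\,dy,\qquad J'=\lambda p-gJ,\qquad J(\ell)=0 .
\label{eq:adjoint}
\end{equation}
As in (\ref{eq:gronwall}), each $J(x)$ lies in $\E_\ell$. Fubini's theorem and (\ref{eq:back}) give $\int\lambda\bar\phi p\,dx=\int\phi\,d\rho$. Integrating $(J\bar\phi)'=\lambda p\bar\phi-gJ\phi$ then yields $J(0)=-\int\phi\,d\sigma=0$. We use the vanishing of $J$ at both ends to bound it on the negative real axis.

Set $s=-\xi$ with $\xi>0$, and define
\[
j(x)=e^{\int_0^xg}J(x),\qquad
\Omega(x)=\int_0^x\lambda(u)S(u)e^{-\xi u+\int_0^u(\lambda+g)}du,\qquad
\vartheta(y)=\frac{e^{\xi y-\int_0^y\lambda}}{S(y)} .
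\]
Then $j'(x)=\Omega'(x)\int_{(x,\ell]}\vartheta\,d\rho$, and $j(0)=0$ gives $j(x)=\int\Omega(\min(x,y))\vartheta(y)\rho(dy)$. Subtracting $j(\ell)\Omega(x)/\Omega(\ell)=0$, we obtain $j(x)=\int\Gamma(x,y)\rho(dy)$, where
\[
0\le\Gamma(x,y)=\vartheta(y)\,\Omega(\min(x,y))\left[1-\frac{\Omega(\max(x,y))}{\Omega(\ell)}\right]
\le\vartheta(y)\min\{\Omega(y),\,\Omega(\ell)-\Omega(y)\}.
\]
For $y\le1/\xi$, monotonicity of $S$ gives $\vartheta(y)\Omega(y)\le Cye^{\xi y}\le C/\xi$. For $y\ge1/\xi$, condition (\ref{eq:doubling}) gives $S(y+t)/S(y)\le K(1+\xi t)^{\log_2K}$, so
\[
\vartheta(y)[\Omega(\ell)-\Omega(y)]\le C\int_0^\infty(1+\xi t)^{\log_2K}e^{-\xi t}dt\le C/\xi .
\]
It follows that $\sup|J|\le(C/\xi)(\|\sigma\|+\sup|J|)$. Hence $J(x)\to0$ as $s\to-\infty$, and (PL) gives $J\equiv0$. Then $p=0$ almost everywhere. At $s=0$, Eq.~(\ref{eq:adjoint}) now says that
\[
\int_{(x,\ell]}e^{-\int_0^y\lambda}\,\frac{\sigma(dy)}{S(y)}=0
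\]
for almost every $x>0$. Therefore $\sigma=0$.

\section{Controls with a Poisson Calendar}
\label{app:poisson}

We prove Proposition~\ref{prop}. The idea is the classical one that a process started from a quasistationary law has an exponential lifetime \cite{qsd}.

Choose a continuous rate $\check\lambda$, positive on $[0,c)$ and zero on $[c,\ell]$. Put $S(x)=\exp(-\int_x^c\check\lambda)$ for $x>0$. The remaining mass of $\omega$ is an atom at $0$, so (\ref{eq:doubling}) holds. For $\Lambda\ge0$, consider
\begin{equation}
R'=(1-R)(\lambda-gR)+(\Lambda-\check\lambda)R,\qquad R(0)=0 .
\label{eq:riccati}
\end{equation}
The solution is positive for $x>0$ and increases with $\Lambda$. For $\Lambda=0$ it stays below $1$. Since $R'\ge\lambda+(\Lambda-C)R$, the value $R(\ell)$ tends to infinity as $\Lambda$ increases to the supremum of the values for which $R$ exists on $[0,\ell]$. By continuity we can fix $\Lambda>0$ with $R(\ell)=1$.

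Let $p$ be the PDF on $[0,\ell]$ proportional to $\exp\int_0^x(\check\lambda+\lambda-\Lambda-gR)$, and let $J=Rp$. Then
\[
J'=\lambda p-gJ,\qquad (p-J)'=(\check\lambda-\Lambda)p,\qquad J(0)=0,\qquad J(\ell)=p(\ell).
\]
In particular $\int\check\lambda p=\Lambda-p(0)$. Equation (\ref{eq:back}) reads $f'=\check\lambda-(s+\check\lambda)f+\lambda(\bar f-f)$ with $f(0+)=1$. Consequently
\[
(pf-J\bar f)'=\check\lambda p-(s+\Lambda)pf .
\]
Integration over $(0,\ell]$ gives $\int pf=\Lambda/(s+\Lambda)$. With independent refills of PDF $p$, the intervals are therefore independent and exponential with rate $\Lambda$.

Finally, add to $R$ a sufficiently small multiple of any smooth function compactly supported in $(0,c)$, and redefine $\check\lambda$ by (\ref{eq:riccati}) with the same $\Lambda$. The rate stays positive on $[0,c)$, and the preceding computation is unchanged. Different functions $R$ give different rates, by uniqueness for (\ref{eq:riccati}). They also give different posteriors, because $p$ determines $J$ and hence $R=J/p$.

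\end{document}
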